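# Minimal Variance and Cheap Optimal Control of an Interconnected $n+m$ Hyperbolic PDE–SDE System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear stochastic differential equation (SDE) with additive noise, actuated through $n+m$ coupled linear hyperbolic partial differential equations (PDEs) over a finite horizon. We ask for the smallest time-integrated variance over all adapted controls, and for the effort needed to approach it. Backstepping reduces the system, with no loss of performance, to an SDE with pointwise and distributed delays. For arbitrary couplings, we give the optimal state feedback when the signal entering the SDE is penalized with a scalar weight $\rho>0$. We then assume that the state weight is Lipschitz and that all inputs have the same relative degree $k$, in a nondegenerate sense that allows underactuation. We compute the minimal variance $J_0^*$ and prove that the optimal cost equals $J_0^*+c\rho^{1/(2k)}+O(\rho^{1/k})$, with an explicit $c\ge0$. Without the relative degree condition, convergence can be arbitrarily slow. Finally, for nondegenerate data, we show that the fixed-time variance bound can be approached along the whole trajectory exactly when the system is fully actuated and triangular.

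## 1. Introduction

Transport equations often stand between an actuator and the process it drives, as in heat exchangers and drill strings. For deterministic processes, backstepping provides stabilizing feedback laws for such interconnections [5, 6, 7]. When the process is noisy, stability is only part of the question. A disturbance cannot be corrected until a control signal has crossed the PDE, so some variance always remains.

Velho, Auriol, Bonalli and Boussaada quantified this effect for a single input delay [2], for two coupled transport equations [3], and for $n+m$ equations [1]. In [1] they derive a lower bound on the variance at each time. They show that the linear-quadratic (LQ) optimal cost tends to the time integral of this bound as the control penalty vanishes [1, Theorem 5.4]. More recent work on PDE–SDE control concerns parabolic equations [4].

That theorem has three restrictions. It requires as many inputs as SDE states, with scalar blocks in a triangular Kalman form. For general PDE couplings, every channel is first delayed to match the slowest one, so the bound belongs to that design rather than to the system. Lastly, the proof bounds the excess variance of high-gain controllers from above, but does not determine the effort that is needed. Distributed delays, and the LQ problem with several delays and feedback from the SDE into the PDE, are left open in [1].

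We obtain three results.

- **Minimal variance and its price.** We allow arbitrary couplings and all adapted controls. Under a relative degree condition (Assumption 2.1), we compute the minimal variance and expand the optimal cost, with an explicit leading constant (Theorems 4.1 and 5.2). When this constant is positive, it gives the exact growth of the energy that must enter the SDE. For a positive definite Lipschitz weight, the expansion holds for an open dense set of input matrices of any size (Proposition 5.4).
- **The hypotheses of [1] are essentially necessary.** Under the nondegeneracy conditions of Theorem 4.3, the fixed-time bound can be approached along the trajectory if and only if the system is fully actuated and triangular.
- **Optimal feedback.** For arbitrary couplings, any bounded nonnegative state weight and a scalar control weight, we give the optimal state feedback (Theorem 5.1). It uses one $N\times N$ Riccati equation and linear Fredholm equations on windows no longer than the largest delay.

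Several tools are borrowed. The kernel equations are a variant of those in [5], and transforming the PDE alone is also the first step of [7]. Reducing a variance to impulse responses is the usual $H_2$ argument. LQ problems with input delays have been solved by operator Riccati equations [8] and, for several pointwise delays, by matrix Riccati equations [9]. Without delays, the cheap control limit and its boundary layers are classical [10, 11]. We also use Goh's transformation [12] and the method of correctors [13]. What differs here is that a layer forms at the arrival time of each channel, extends to both sides of that time, and interacts with the distributed delays.

Section 2 states the problem and Section 3 reduces it to a delayed SDE. Section 4 computes the minimal variance. Section 5 treats the optimal control and its cost, and Section 6 solves an example. The longer proofs are in the Appendix.

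## 2. Problem Formulation

### 2.1 Notations

Let $W$ be a $d$-dimensional Wiener process with respect to a filtration $\mathcal F$ satisfying the usual conditions. The space $L^2_{\mathcal F}$ consists of the progressively measurable, square-integrable processes on $[0,T]$.

We write $|a|_Q^2=a^TQa$. The $L^2$ norm on the time interval under consideration is $\|\cdot\|$, and $\|f\|_Q^2=\int|f(t)|^2_{Q(t)}dt$. For a signal $f$ on $[s,T]$ we set
$$(g*f)(t)=\int_s^tg(t-r)f(r)\,dr,\qquad(\mathcal If)(t)=\int_s^tf(r)\,dr,$$
with $s=0$ when $f$ is itself a kernel.

If $\mathcal V$ is a Volterra operator with bounded kernel, then $I+\mathcal V$ is invertible on $L^2(s,T)$ by its Neumann series. The norm of the inverse is controlled by $T$ and the bound on the kernel. We use this repeatedly.

### 2.2 Equations

We consider the system of [1]:
$$
\begin{cases}
dX=(AX+By)\,dt+\sigma(t)\,dW_t,\qquad y(t)=v(t,0),\\
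u_t+\Lambda^+u_x=\Sigma^{++}(x)u+\Sigma^{+-}(x)v,\\
v_t-\Lambda^-v_x=\Sigma^{-+}(x)u+\Sigma^{--}(x)v,\\
u(t,0)=Q_0y(t)+MX(t),\qquad v(t,1)=R_1u(t,1)+V(t).
\end{cases}\tag{1}
$$
Here $X\in\mathbb R^N$, $u\in\mathbb R^n$, $v\in\mathbb R^m$, $x\in[0,1]$ and $V\in L^2_{\mathcal F}$. The matrices $\Lambda^\pm$ are constant, diagonal and positive, with $\Lambda^-=\operatorname{diag}(\mu_i)$. We number the channels from fastest to slowest, and assume that the delays $h_i=1/\mu_i$ satisfy
$$0<h_1<\dots<h_m<T.$$
The couplings are continuous and $\Sigma^{--}$ has zero diagonal. The diffusion $\sigma$ is deterministic and bounded, with columns $\sigma_l$. The columns of $B$ are denoted $B_i$.

Solutions are understood along characteristics. With $X-\int\sigma\,dW$ as unknown, (1) is pathwise a linear hyperbolic problem with $L^2$ data, whose well-posedness is classical (see [14]). The solution is unique, and the state and its $L^2$ boundary traces depend linearly, boundedly and causally on the data. This remains true when a bounded linear state feedback is added at $x=1$.

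### 2.3 Objective

Let $Q(t)\ge0$ be a bounded measurable symmetric weight. For $\rho\ge0$, define
$$J_\rho^*=\inf_{V\in L^2_{\mathcal F}}\mathbb E\big[\|X\|_Q^2+\rho\|y\|^2\big].\tag{2}$$
This is the criterion of [1, Section 2.3] with control weight $\rho I$.

The initial state is deterministic, and it is zero unless stated otherwise. The centered processes always solve (1) from the zero state. Hence $J_0^*$ is the infimum of the integrated weighted variance, whatever the initial state. Exchanging infima gives $J_\rho^*\downarrow J_0^*$ as $\rho\downarrow0$.

We want to compute $J_0^*$, the speed of this convergence, and the least energy
$$\mathcal E(\delta)=\inf\big\{\mathbb E\|y\|^2:\ \mathbb E\|X\|_Q^2\le J_0^*+\delta\big\}.$$
The following condition is used only where it is mentioned.

**Assumption 2.1.** The weight $Q$ is Lipschitz. For some $k\ge1$, with $B_\star=A^{k-1}B$, we have for all $t\in[0,T]$
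$$Q(t)A^jB=0\quad(0\le j\le k-2),\qquad G(t):=B_\star^TQ(t)B_\star>0 .$$

It holds with $k=1$ when $Q$ is Lipschitz and positive definite and $B$ has independent columns. If $m=1$ and $(A,B)$ is controllable, it holds for every constant $Q\neq0$. We denote by $G_i$ the leading $i\times i$ block of $G$.

## 3. Reduction to a Delayed SDE

### 3.1 The backstepping transformation

Put $w=(u,v)$ and write the PDE as $w_t+\Lambda w_x=\Sigma w$, with $\Lambda=\operatorname{diag}(a_j)$ and $a_{n+i}=-\mu_i$. For each $i\le m$, we seek a row $K^i=(K^{i,u},K^{i,v})$ on $0\le x'\le x\le1$ such that
$$
\begin{cases}
\mu_i\partial_xK^i_j-a_j\partial_{x'}K^i_j=(K^i\Sigma(x'))_j,\\
(a_j+\mu_i)K^i_j(x,x)=-\Sigma_{n+i,j}(x)\quad(j\ne n+i),\\
K^i_{n+j}(1,x')=0\quad(1\le j<i),\qquad K^i_{n+j}(x,0)=0\quad(i\le j\le m).
\end{cases}\tag{3}
$$

**Lemma 3.1.** System (3) has a bounded solution along characteristics.

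*Proof.* See Appendix 8.1. ∎

Define
$$\beta_i(t,x)=v_i(t,x)-\int_0^xK^i(x,x')w(t,x')\,dx',\qquad U(t)=\beta(t,1).\tag{4}$$
Let $g$ and $\gamma$ be the bounded kernels whose $i$-th rows vanish for $r>h_i$ and, for $r\le h_i$, equal
$$g_i(r)=(K^{i,v}\Lambda^--K^{i,u}\Lambda^+Q_0)(\mu_ir,0),\qquad\gamma_i(r)=-K^{i,u}(\mu_ir,0)\Lambda^+M .$$

### 3.2 A delayed SDE

For $s\in[0,T)$, put $t_i=s+h_i$. Let $\mathcal U_s$ be the space of $z\in L^2(s,T;\mathbb R^m)$ such that each $z_i$ vanishes before $t_i$. Let $\mathcal D_s$ be its orthogonal complement and $\Pi_s$ the projection onto $\mathcal D_s$. The signals in transit at time $s$ define $b_s\in\mathcal D_s$ by $(b_s)_i(t)=\beta_i(s,\mu_i(t-s))$ for $t<t_i$.

**Lemma 3.2.** For any initial state, $V\mapsto U$ is a bijection of $L^2_{\mathcal F}$. On each interval $(s,T)$,
$$dX=(AX+By)\,dt+\sigma\,dW,\qquad y=z+g*y+\gamma*X,\tag{5}$$
where $\Pi_sz=b_s$ and $z_i(t)=U_i(t-h_i)$ for $t>t_i$.

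*Proof.* See Appendix 8.1. ∎

Thus each channel keeps its own delay, and no control is excluded.

### 3.3 Splitting the cost

Let $\Phi,\Psi,\Gamma,L$ solve the linear Volterra systems
$$
\begin{aligned}
\dot\Phi&=A\Phi+B\Psi,&\Psi&=g*\Psi+\gamma*\Phi,&\Phi(0)&=I,\\
\dot\Gamma&=A\Gamma+BL,&L&=g+g*L+\gamma*\Gamma,&\Gamma(0)&=B.
\end{aligned}
$$
Then $\Phi,\Gamma$ are Lipschitz and $\Psi,L$ are bounded. Without noise, the solution of (5) with $X(s)=\xi$ is
$$X=\Phi(\cdot-s)\xi+\Gamma*z,\qquad y=\Psi(\cdot-s)\xi+z+L*z.\tag{6}$$
Let $j_\rho(s,\xi,b)$ be the infimum of $\|X\|_Q^2+\rho\|y\|^2$ over $z\in b+\mathcal U_s$ in (6). We omit $b$ when it is zero.

**Lemma 3.3.** For any initial state and any $\rho\ge0$,
$$J_\rho^*=j_\rho(0,X(0),b_0)+\sum_{l=1}^d\int_0^Tj_\rho(s,\sigma_l(s))\,ds.\tag{7}$$
For $\rho>0$, these deterministic problems have unique minimizers $z^0$ and $z^{s,l}$. Extended by zero before $s$, they give the optimal input $z=z^0+\sum_l\int_0^Tz^{s,l}\,dW^l_s$.

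*Proof.* See Appendix 8.2. ∎

## 4. Minimal Variance of the SDE

### 4.1 Computing the minimal variance

One formula covers $\rho>0$ and $\rho=0$. For $\rho>0$, set
$$(\hat B,S,R,\hat g,\hat\gamma)=(B,\ 0,\ \rho I,\ g,\ \gamma).$$
For $\rho=0$, under Assumption 2.1, set
$$(\hat B,S,R,\hat g,\hat\gamma)=\Big(A^kB,\ QB_\star,\ G,\ g+\sum_{j=0}^{k-1}(\mathcal I^{j+1}\gamma)A^jB,\ \mathcal I^k\gamma\Big).$$
In both cases the form $|\chi|_Q^2+2\chi^TS\eta+|\eta|_R^2$ is nonnegative and $R$ is uniformly positive. The Riccati equation
$$-\dot P=A^TP+PA+Q-F^TRF,\qquad F=-R^{-1}(\hat B^TP+S^T),\qquad P(T)=0\tag{8}$$
therefore has a solution on $[0,T]$. Define linear maps $\mathcal A_s:L^2(s,T;\mathbb R^m)\to\mathcal D_s$ and $\mathcal B_s:\mathbb R^N\to\mathcal D_s$ by
$$
\begin{gathered}
\dot\chi=A\chi+\hat B\eta,\qquad\chi(s)=\xi,\qquad\eta=F\chi+e,\\
\mathcal A_se+\mathcal B_s\xi=\Pi_s(\eta-\hat g*\eta-\hat\gamma*\chi).
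\end{gathered}\tag{9}
$$

**Theorem 4.1.** Let $\rho>0$, or let $\rho=0$ and Assumption 2.1 hold. Then $\mathcal W_s=\mathcal A_sR^{-1}\mathcal A_s^*$ is invertible on $\mathcal D_s$, uniformly in $s$, and
$$J_\rho^*=\int_0^T\operatorname{tr}\Big[\sigma(s)^T\big(P(s)+\mathcal B_s^*\mathcal W_s^{-1}\mathcal B_s\big)\sigma(s)\Big]ds.\tag{10}$$

*Proof.* See Appendix 8.3. ∎

For $\rho=0$, the term $P$ is the variance that would remain if $y$ could be chosen directly. It vanishes when $B$ is invertible. The second term is the price of crossing the PDE. Applying $\mathcal W_s^{-1}$ means solving a Fredholm equation of the second kind on an interval of length at most $h_m$.

We also need the shape of the minimizer at $\rho=0$. Under Assumption 2.1, define the bounded kernel $H$ and the operator $\mathcal T$ by
$$H=\frac{d}{dr}\Big(e^{Ar}B_\star+(e^{A\cdot}B_\star)*L\Big),\qquad\mathcal T\zeta=B_\star\zeta+H*\zeta .$$

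**Lemma 4.2.** Under Assumption 2.1, the following hold with $C$ independent of $s$.

(i) We have $Q(\Gamma*z)=Q\mathcal T\mathcal I^kz$ and $\|\zeta\|\le C\|\mathcal T\zeta\|_Q$. Moreover,
$$j_0(s,\xi)=\min_{\zeta\in\mathcal U_s}\|\Phi(\cdot-s)\xi+\mathcal T\zeta\|_Q^2.\tag{11}$$

(ii) The unique minimizer has the form
$$\zeta^*=\ell+\sum_{i:\,t_i<T}\Delta_i(s,\xi)\,\mathbf 1_{(t_i,T)},$$
where $\ell\in\mathcal U_s$ has Lipschitz constant at most $C|\xi|$, and $|\Delta_i|\le C|\xi|$. Only the first $i$ components of $\Delta_i$ can be nonzero, and the linear map $\xi\mapsto\Delta_i(s,\xi)$ has rank at most one.

*Proof.* See Appendix 8.4. ∎

### 4.2 Comparison with the fixed-time bound

By (6), the SDE states reachable from rest in time $\tau$, without noise, form the space
$$\mathcal R(\tau)=\operatorname{span}\{\Gamma_i(r):\ 1\le i\le m,\ 0\le r<\tau-h_i\},$$
where $\Gamma_i$ is the $i$-th column of $\Gamma$. The proof of Lemma 3.3, with $|X(t)|_{Q(t)}^2$ in place of $\|X\|_Q^2$, gives
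$$V_{\min}(t):=\inf_V\mathbb E|X(t)|^2_{Q(t)}=\sum_l\int_0^t\min_{a\in\mathcal R(t-s)}|\Phi(t-s)\sigma_l(s)+a|^2_{Q(t)}\,ds.\tag{12}$$
In particular $J_0^*\ge\int_0^TV_{\min}$. We call the system *fully actuated and triangular* if
$$B\text{ is square and invertible, and }\ \mathcal R(\tau)=\operatorname{span}\{B_i:h_i<\tau\}\ \text{ for all }\tau\le T.\tag{13}$$
For pure input delays, this says that $B^{-1}AB$ is upper triangular, which is the setting of [1, Theorem 5.4].

**Theorem 4.3.**

(i) If (13) holds, then $J_0^*=\int_0^TV_{\min}$ for all $Q$ and $\sigma$.

(ii) Suppose that $(A,B)$ is controllable, $B$ has independent columns, $Q$ is Lipschitz and positive definite, and $\sigma\sigma^T>0$ a.e. Suppose also that $\Phi$ is invertible on $[0,h_m]$, which is automatic when $M=0$. Then $J_0^*=\int_0^TV_{\min}$ implies (13).

*Proof.* See Appendix 8.5. ∎

In one case, the total variance is the same for all couplings.

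**Proposition 4.4.** Let $B$ be square and invertible, $A=0$, $M=0$ and $Q=\sigma\sigma^T=I$. Then, for all $\Sigma$, $Q_0$ and $R_1$,
$$J_0^*=\sum_{i=1}^m\big(Th_i-h_i^2/2\big).$$

*Proof.* See Appendix 8.6. ∎

Delaying all channels to $h_m$ costs at least $m(Th_m-h_m^2/2)$ here. For pure delays, related formulas are known for tracking errors [15].

## 5. Optimal Control of the SDE

### 5.1 The optimal feedback

Let $\rho>0$. Given $\xi\in\mathbb R^N$ and $b\in\mathcal D_t$, put
$$e=\rho^{-1}\mathcal A_t^*\mathcal W_t^{-1}(b-\mathcal B_t\xi).$$
Compute $\chi,\eta$ from (9) with $s=t$, and let $z=\eta-g*\eta-\gamma*\chi$. Define $\mathcal K_t(\xi,b)_i$ as the right limit of $z_i$ at $t+h_i$ if $t+h_i<T$, and as zero otherwise.

**Theorem 5.1.** For every $\rho>0$, the linear maps $\mathcal K_t$ are well defined and bounded uniformly in $t$. For every initial state, the feedback
$$V_i(t)=-(R_1u(t,1))_i+\int_0^1K^i(1,x')w(t,x')\,dx'+\mathcal K_t(X(t),b_t)_i\tag{14}$$
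attains the infimum in (2).

*Proof.* See Appendix 8.7. ∎

The gains do not depend on $\sigma$, and the feedback uses only the current state.

### 5.2 The cost of approaching the minimal variance

Since $z=\zeta^{(k)}$ must be square integrable, each jump of $\zeta^*$ has to be smoothed. Channel $i$ can act only after $t_i$, but the faster channels can begin earlier. This leads to the following layer problem, for a vector $\Delta$ supported on the first $i$ components:
$$\kappa_i(t,\Delta)=\min_\theta\int_{\mathbb R}\Big(|\theta(\tau)-\Delta\mathbf 1_{\tau>0}|^2_{G(t)}+|\theta^{(k)}(\tau)|^2\Big)d\tau.\tag{15}$$
The minimum is over $\theta\in H^k_{\rm loc}(\mathbb R;\mathbb R^m)$ with $\theta_j=0$ for $j>i$ and $\theta_i=0$ on $(-\infty,0]$.

On each half-line the minimizer is a finite sum of exponentials, so $\kappa_i$ is found by linear algebra. For $k=1$, the two half-lines cost $|\theta(0)|^2_{G_{i-1}^{1/2}}$ and $|\theta(0)-\Delta|^2_{G_i^{1/2}}$. Minimizing over $\theta(0)\in\mathbb R^{i-1}$ and viewing $\Delta$ in $\mathbb R^i$ gives
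$$\kappa_i(t,\Delta)=\Delta^T\Big(G_i(t)^{-1/2}+\operatorname{diag}\big(G_{i-1}(t)^{-1/2},0\big)\Big)^{-1}\Delta .$$

We can now state the main result.

**Theorem 5.2.** Under Assumption 2.1, there is a constant $C$ such that
$$\big|J_\rho^*-J_0^*-c\,\rho^{1/(2k)}\big|\le C\rho^{1/k}\qquad(0<\rho\le1),\tag{16}$$
where
$$c=\sum_{l=1}^d\sum_{i=1}^m\int_0^{T-h_i}\kappa_i\big(s+h_i,\Delta_i(s,\sigma_l(s))\big)\,ds.\tag{17}$$
The constant $c$ is positive if $\sigma$ is continuous at $T-h_1$ and
$$(A^{k-1}B_1)^TQ(T)\Phi(h_1)\sigma(T-h_1)\ne0 .$$

*Proof.* See Appendix 8.8. ∎

**Corollary 5.3.** Under Assumption 2.1, if $c>0$, then as $\delta\downarrow0$
$$\mathcal E(\delta)=\frac{(2k-1)^{2k-1}}{(2k)^{2k}}\,\frac{c^{2k}}{\delta^{2k-1}}\,\big(1+O(\delta)\big).$$
For $k=1$ this reads $\mathcal E(\delta)=c^2/(4\delta)+O(1)$. Under the same constraint, the infimum of $\mathbb E\|V\|^2$ lies between two positive multiples of $\delta^{1-2k}$ for small $\delta$.

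*Proof.* The problem is convex and strictly feasible. By Lagrange duality, $\mathcal E(\delta)$ is the supremum of the dual function, whose value at the multiplier $1/\rho$ is $(J_\rho^*-J_0^*-\delta)/\rho$. Taking $V=0$ shows that multipliers in $[0,1]$ give values bounded above.

For $\rho=\varepsilon^{2k}\le1$, the value is $(c\varepsilon+O(\varepsilon^2)-\delta)\varepsilon^{-2k}$. Without the remainder, its maximum is the stated leading term, attained at $\varepsilon=2k\delta/((2k-1)c)$. For $\varepsilon\ge C_1\delta$ the value is at most $C(C_1\delta)^{1-2k}$, which is smaller when $C_1$ is large. For $\varepsilon\le C_1\delta$ the remainder changes $c$ by $O(\delta)$. This proves the expansion.

Well-posedness gives $\mathbb E\|y\|^2\le C(1+\mathbb E\|V\|^2)$. Conversely, setting $U_i=0$ after $T-h_i$ leaves $X$ and $y$ unchanged and gives $\|U\|=\|z\|$. By (5) and well-posedness, the resulting control satisfies $\mathbb E\|V\|^2\le C(1+\mathbb E\|y\|^2)$. ∎

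When the columns of $B$ are dependent, it matters which channels are redundant.

**Proposition 5.4.**

(i) Suppose that the first $q<m$ columns of $B$ span its range and satisfy Assumption 2.1. Then Theorem 5.2 and Corollary 5.3 hold, with (11), (15) and (17) formed from the first $q$ channels only.

(ii) Let $N=1$, $m=2$, $A=0$, $M=0$, $B=(0,1)$ and $Q=\sigma=1$. For every positive function $\varphi$ with $\varphi(\rho)\to0$ as $\rho\downarrow0$, there is a $C^\infty$ coupling such that $J_\rho^*-J_0^*\ge\varphi(\rho)$ for all small $\rho$.

*Proof.* See Appendix 8.9. ∎

For a positive definite Lipschitz weight, (16) therefore holds with $k=1$ whenever the first $\min(m,N)$ columns of $B$ are independent. No rate is valid for all $B$.

## 6. An Example

Let $m=2$ and $M=0$, and let the only nonzero in-domain coupling be $\Sigma^{--}_{21}=\omega(x)$, from the fast channel to the slow one. Solving (3) gives $\gamma=0$, and the only nonzero entry of $g$ is
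$$g_{21}(r)=\frac{h_2}{h_2-h_1}\,\omega\Big(\frac r{h_2-h_1}\Big)\mathbf 1_{r<h_2-h_1}.\tag{18}$$

Take $N=2$, $A=0$, $B=Q=I$, $\sigma=(0,1)^T$ and a constant $\omega>0$. Put $\bar\omega=\omega h_2/(h_2-h_1)$ and consider (11) with $\xi=\sigma$ and $s<T-h_2$.

The state is constant until $t_1$ and can be set to zero after $t_2$. In between, $X_1$ is free and $\dot X_2=\bar\omega X_1$. This scalar LQ problem gives
$$j_0=\bar v:=h_1+(h_2-h_1)\frac{\tanh(\omega h_2)}{\omega h_2}.$$
The jumps are $\Delta_1=(-\tanh\omega h_2,0)$ and $\Delta_2=(0,-1/\cosh\omega h_2)$, so $\kappa_1+\kappa_2=1$. For $T-h_2<s<T-h_1$, only $\kappa_1=\tanh^2(\bar\omega(T-s-h_1))$ remains. Integrating in $s$ gives $c=T-\bar v$.

Here $\mathcal R(\tau)=\mathbb R^2$ for every $\tau>h_1$. The table gives the variance per unit time, away from the end of the horizon, for $h_1=0.5$, $h_2=1$ and $\omega=2$.

| Quantity | Value |
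|---|---|
| Fixed-time bound (12) | $h_1=0.5$ |
| Infimum along the trajectory | $\bar v\approx0.741$ |
| Bound when both channels are delayed to $h_2$, as in [1] | $h_2=1$ |

## 7. Conclusion

We have solved the finite-horizon LQ problem for (1) with arbitrary couplings and a scalar control weight. Under Assumption 2.1, we have computed the minimal variance and the leading term in the cost of approaching it.

For the energy of the actuator signal $V$, we obtain the order of growth but not the constant. The rate theorem does not cover unequal relative degrees, or weights that vanish on an initial interval as in [1, Section 5]. Like the feedback of [1], ours cancels the boundary reflection, and we have not studied its robustness to small delays.

## 8. Appendix

We abbreviate $\Phi(\cdot-s)\xi$ and $\Psi(\cdot-s)\xi$ to $\Phi\xi$ and $\Psi\xi$.

### 8.1 Proof of Lemmas 3.1 and 3.2

Fix $i$. The characteristics of $K^i_j$ have direction $(\mu_i,-a_j)$. Follow them forward when $n<j<n+i$, and backward otherwise. Each path ends on the part of the boundary where that component is prescribed.

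Choose $\nu\in(0,1)$, with $\nu>\mu_i/\mu_{i-1}$ if $i>1$. Then $x-\nu x'$ decreases at a constant positive rate along each path. The integrated form of (3) is therefore a contraction for the norm $\sup e^{-a(x-\nu x')}|K^i|$ when $a$ is large. This proves Lemma 3.1.

Now let $x(t)$ be a line of slope $-\mu_i$, and put $f_j(t,x')=K^i_j(x(t),x')w_j(t,x')$. In the direction $(1,a_j)$, both factors follow their own characteristics. So $f_j$ is absolutely continuous on almost every such line, with
$$(\partial_t+a_j\partial_{x'})f_j=K^i_j(\Sigma w)_j-(K^i\Sigma)_jw_j .$$
The right-hand sides sum to zero over $j$. Integrate over the region $0<x'<x(t)$ between two times, and use (3) and $\Sigma_{n+i,n+i}=0$. For almost every line $x(\cdot)$, we obtain in integrated form
$$
\begin{aligned}
\frac d{dt}\int_0^{x(t)}K^iw\,dx'&=\sum_j\big[a_jf_j(t,0)-(a_j+\mu_i)f_j(t,x(t))\big]\\
&=K^i(x(t),0)\Lambda w(t,0)+(\Sigma w)_{n+i}(t,x(t)).
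\end{aligned}
$$
The last term is the derivative of $v_i(t,x(t))$. The boundary condition at $x=0$ then gives
$$\frac d{dt}\beta_i(t,x(t))=g_i(h_ix(t))\,y(t)+\gamma_i(h_ix(t))\,X(t).$$
Integrate from $x=1$, or from time $s$, until the line reaches $x=0$, where $\beta=y$. This yields (5).

Finally, prescribing $U$ means imposing $v_i(t,1)=U_i(t)+\int_0^1K^i(1,x')w(t,x')dx'$. This problem is well posed, and it determines $V=v(\cdot,1)-R_1u(\cdot,1)\in L^2_{\mathcal F}$ uniquely. ∎

### 8.2 Proof of Lemma 3.3

By the stochastic Fubini theorem, the solution of (5) on $(0,T)$ is (6), with $\int_0^t\Phi(t-s)\sigma(s)dW_s$ added to $X$ and $\int_0^t\Psi(t-s)\sigma(s)dW_s$ added to $y$.

Project orthogonally in $L^2(\Omega)$ onto the variables $a+\int_0^Tf\,dW$ with deterministic $a$ and $f$. For $t>h_i$, the variable $z_i(t)$ is independent of the increments of $W$ after $t-h_i$. Hence the projection of $z$ has the form $z^0+\sum_l\int z^{s,l}dW_s^l$, with $z^0\in b_0+\mathcal U_0$ and $z^{s,l}\in\mathcal U_s$ for almost every $s$.

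The projections of $X$ and $y$ are the same superpositions of the responses (6), with initial vectors $X(0)$ and $\sigma_l(s)$. Projection does not increase the cost, so Itô's isometry gives "$\ge$" in (7).

For $\rho>0$, the deterministic problems are uniformly coercive because $I+L*$ is invertible. After extension by zero, their normal equations depend strongly continuously on $s$ for fixed $\xi$. The minimizers are thus unique, linear in $\xi$, and measurable and bounded in $s$. Their superposition comes from an adapted $U$ and gives equality.

The case $\rho=0$ follows by dominated convergence as $\rho\downarrow0$. ∎

### 8.3 Proof of Theorem 4.1

For $\rho>0$, take $(\chi,\eta)=(X,y)$. For $\rho=0$, use Goh's variables
$$\eta=\mathcal I^ky,\qquad\chi=X-\sum_{j=0}^{k-1}A^jB\,\mathcal I^{j+1}y .$$
Then $\dot\chi=A\chi+A^kB\eta$, $\chi(s)=\xi$ and $|X|_Q=|\chi+B_\star\eta|_Q$. Integrating the second equation of (5) $k$ times gives
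$$\mathcal I^kz=\eta-\hat g*\eta-\hat\gamma*\chi .$$
The right side is an invertible affine function of $\eta\in L^2$, and $\mathcal I^k\mathcal U_s$ is dense in $\mathcal U_s$.

In both cases, therefore, $j_\rho(s,\xi)$ is the infimum of
$$\int_s^T\big(|\chi|_Q^2+2\chi^TS\eta+|\eta|_R^2\big)dt$$
over $\eta\in L^2$ with $\Pi_s(\eta-\hat g*\eta-\hat\gamma*\chi)=0$. By (8), this integral equals $\xi^TP(s)\xi+\|e\|_R^2$, where $e=\eta-F\chi$. The constraint becomes $\mathcal A_se=-\mathcal B_s\xi$.

Now $\mathcal A_s=\Pi_s(I+\mathcal V)$, where $\mathcal V$ is a Volterra operator whose kernel is bounded uniformly in $s$. So $\mathcal A_s^*$ is uniformly bounded below, and $\mathcal W_s$ is uniformly positive. The solution of least norm is $e=-R^{-1}\mathcal A_s^*\mathcal W_s^{-1}\mathcal B_s\xi$, and $\|e\|_R^2=\xi^T\mathcal B_s^*\mathcal W_s^{-1}\mathcal B_s\xi$. Lemma 3.3 gives (10). ∎

### 8.4 Proof of Lemma 4.2

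(i) We have $\Gamma=e^{A\cdot}B+(e^{A\cdot}B)*L$. By Taylor's formula, $e^{Ar}B$ differs from $\mathcal I^{k-1}(e^{A\cdot}B_\star)(r)$ by terms annihilated by every $Q(t)$. One integration by parts gives $Q(\Gamma*z)=Q\mathcal T\mathcal I^kz$.

The operator $G^{-1}B_\star^TQ\mathcal T$ is the identity plus a Volterra operator, which gives the norm estimate. Density of $\mathcal I^k\mathcal U_s=\mathcal U_s\cap H^k$ in $\mathcal U_s$ then gives (11). The minimizer is unique and satisfies $\|\zeta^*\|\le C|\xi|$.

(ii) Let $\mathcal G(t)$ be zero before $t_1$. On $(t_i,t_{i+1})$, with $t_{m+1}=\infty$, let it be $G_i(t)^{-1}$ padded with zeros. Put $\mathcal C=\mathcal T^*Q\mathcal T-G$. The normal equation of (11) reads
$$\zeta^*=-\mathcal Gp,\qquad p=\mathcal T^*Q\Phi\xi+\mathcal C\zeta^*.\tag{19}$$

We first show that $\zeta^*$ has bounded variation. Give $BV(s,T)$ the norm equal to the total variation of the extension by zero. Convolution by a kernel, and its adjoint, have norms on both $L^2$ and $BV$ bounded by a multiple of the $L^1$ norm of the kernel. Multiplication by $Q$ or $\mathcal G$ is bounded on both spaces, uniformly in $s$.

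Choose a smooth $H_1$ close to $H$ in $L^1(0,T)$. Define $\mathcal C_1$ like $\mathcal C$, with $H_1$ in place of $H$, and put $\mathcal C_2=\mathcal C-\mathcal C_1$. Every term of $\mathcal C_1$ contains $H_1$, so $\mathcal C_1$ maps $L^2$ boundedly into $BV$. We can also arrange that $\mathcal G\mathcal C_2$ has norm at most $1/2$ on both spaces. Then
$$\zeta^*=-(I+\mathcal G\mathcal C_2)^{-1}\mathcal G(\mathcal T^*Q\Phi\xi+\mathcal C_1\zeta^*)$$
has $BV$ norm at most $C|\xi|$.

The convolution of a bounded kernel with a $BV$ function is Lipschitz, and the same holds for the adjoint. So $p$ has Lipschitz norm at most $C|\xi|$. By (19), $\zeta^*$ is Lipschitz between the points $t_i$, with jumps
$$\Delta_i=-\big(\mathcal G(t_i^+)-\mathcal G(t_i^-)\big)p(t_i).$$
The matrix in parentheses is supported on the leading $i\times i$ block and has rank one, by the block inversion formula. Subtracting the jumps leaves a Lipschitz function in $\mathcal U_s$. ∎

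### 8.5 Proof of Theorem 4.3

(i) We have $\Gamma*z=B\zeta+\dot\Gamma*\zeta$ with $\zeta=\mathcal Iz$. Under (13), the $L^2$ functions with values in $\mathcal R(t-s)$ form the space $B\mathcal U_s$. By density, the Volterra operator $B^{-1}\dot\Gamma*$ preserves $\mathcal U_s$, and so does the Neumann series for $(I+B^{-1}\dot\Gamma*)^{-1}$. Hence $\Gamma*\mathcal U_s$ is dense in $B\mathcal U_s$.

We may therefore minimize separately at each time. If $Q$ is not uniformly positive, use the pointwise minimizers for $Q+\varepsilon I$ and let $\varepsilon\downarrow0$. Equations (7) and (12) give the equality.

(ii) Assumption 2.1 holds with $k=1$. For $\zeta\in\mathcal U_s$, density shows that $(\mathcal T\zeta)(t)\in\mathcal R(t-s)$ almost everywhere. Let $\mathsf R(t)$ be the $Q(t)$-orthogonal projection onto $\mathcal R(t-s)$. By (7), (11) and (12), equality forces, for almost every $s$,
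$$(\mathcal T\zeta^*)(t)=-\mathsf R(t)\Phi(t-s)\xi\quad\text{for a.e. }t,\tag{20}$$
whenever $\xi$ is a column of $\sigma(s)$. These columns span $\mathbb R^N$, so (20) holds for all $\xi$. Fix such an $s<T-h_m$.

The family $\mathcal R(\tau)$ is increasing, left-continuous and piecewise constant. It equals $\mathbb R^N$ for $\tau>h_m$. Indeed, by (5) every $y$ that vanishes before $h_m$ can be produced from rest, and $(A,B)$ is controllable.

Compare the jumps in (20) at $t=s+\tau$, for $\tau\le h_m$. Since $\Phi(\tau)$ is invertible, the jump on the right has rank $\dim\mathcal R(\tau^+)-\dim\mathcal R(\tau)$ as a function of $\xi$. By Lemma 4.2, the jump on the left has rank at most one if $\tau$ is some $h_i$, and vanishes otherwise. Thus
$$\dim\mathcal R(\tau)\le\#\{i:h_i<\tau\}.$$
But $\mathcal R(\tau)$ contains the independent vectors $B_i=\Gamma_i(0)$ with $h_i<\tau$, so it is their span. Taking $\tau>h_m$ gives $m=N$. ∎

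### 8.6 Proof of Proposition 4.4

Here $\Phi=I$ and $\mathcal T=B(I+L*)$. Put
$$\mathcal N=BLB^{-1}*,\qquad\mathcal M=\mathcal T\mathcal U_s=(I+\mathcal N)B\mathcal U_s.$$
Let $\mathsf P$ and $\mathsf P_0$ be the orthogonal projections with kernels $\mathcal M$ and $B\mathcal U_s$.

View the $\sigma_l(s)$ as constant functions on $(s,T)$. Since $\sigma\sigma^T=I$, we have $(\mathcal I+\mathcal I^*)f=\int_s^Tf=\sum_l\langle f,\sigma_l\rangle\sigma_l$. Hence
$$\sum_lj_0(s,\sigma_l)=\operatorname{tr}\mathsf P(\mathcal I+\mathcal I^*).$$
The operator $\mathsf P_0$ acts at time $t$ as a projection of rank $\#\{i:t_i>t\}$, so
$$\operatorname{tr}\mathsf P_0(\mathcal I+\mathcal I^*)=\sum_i\min(h_i,T-s).$$
It remains to show that $\mathsf P-\mathsf P_0$ is Hilbert–Schmidt and that $\operatorname{tr}(\mathsf P-\mathsf P_0)\mathcal I=0$.

Let $\tilde{\mathsf P}=(I+\mathcal N)\mathsf P_0(I+\mathcal N)^{-1}$, an oblique projection with kernel $\mathcal M$. Then
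$$\tilde{\mathsf P}-\mathsf P_0=(\mathcal N\mathsf P_0-\mathsf P_0\mathcal N)(I+\mathcal N)^{-1}$$
is Hilbert–Schmidt. The Hilbert–Schmidt operators $\mathcal N$ and $(I+\mathcal N)^{-1}\mathcal I$ commute, so cyclicity of the trace gives $\operatorname{tr}(\tilde{\mathsf P}-\mathsf P_0)\mathcal I=0$.

Let $\mathsf D=\mathsf P-\tilde{\mathsf P}$. The common kernel gives $\mathsf P\tilde{\mathsf P}=\mathsf P$ and $\tilde{\mathsf P}\mathsf P=\tilde{\mathsf P}$. Therefore $\mathsf D^*=\mathsf P(\tilde{\mathsf P}-\tilde{\mathsf P}^*)$ is Hilbert–Schmidt, and $\mathsf D=(I-\mathsf P)\mathsf D\mathsf P$. Since $\mathcal I\mathcal M\subset\mathcal M$, we have $\mathsf P\mathcal I(I-\mathsf P)=0$, and so $\operatorname{tr}\mathsf D\mathcal I=0$. Integrating in $s$ completes the proof. ∎

### 8.7 Proof of Theorem 5.1

For general $b\in\mathcal D_s$, the constraint in Appendix 8.3 becomes $\mathcal A_se=b-\mathcal B_s\xi$. So the signal $z$ of Section 5.1 is the minimizer for $j_\rho(s,\xi,b)$.

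Put $\pi=\mathcal W_s^{-1}(b-\mathcal B_s\xi)\in\mathcal D_s$. The adjoints of $g*$ and of $e\mapsto\chi$ map $L^2$ boundedly into continuous functions. Hence $e-\pi/\rho$, and then $z-\pi/\rho$, are continuous and bounded by $C(|\xi|+\|b\|)$. Since $\pi_i=0$ after $t_i$, the component $z_i$ extends continuously to $[t_i,T]$ when $t_i<T$. Thus $\mathcal K_s$ is well defined and uniformly bounded. It is measurable in $s$ because the minimizers are.

Along any trajectory of (5) started at $s$, the signals in transit at a later time $t$ are
$$b_t=\Pi_t\Big(z+\int_s^t\big[g(\cdot-r)y(r)+\gamma(\cdot-r)X(r)\big]dr\Big).\tag{21}$$
The tail of an optimal noise-free trajectory is optimal from $(t,X(t),b_t)$. By uniqueness and the continuity just proved, it satisfies $z_i(t+h_i)=\mathcal K_t(X(t),b_t)_i$ whenever $s<t<T-h_i$.

This relation and (21) are linear. By the stochastic Fubini theorem, they pass to the superposition in Lemma 3.3. The optimal control, with $U_i=0$ after $T-h_i$, therefore satisfies $U(t)=\mathcal K_t(X(t),b_t)$, which is (14). The closed loop has a unique solution, so the feedback generates this control. ∎

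### 8.8 Proof of Theorem 5.2

Fix $s$ and $|\xi|\le1$, and put $\varepsilon=\rho^{1/(2k)}\le1$. All constants below are independent of $s,\xi,\varepsilon$. Sums run over the indices with $t_i<T$.

By Lemma 4.2 and orthogonality in (11), $j_\rho(s,\xi)-j_0(s,\xi)$ is the minimum over $\zeta\in\mathcal U_s\cap H^k$ of
$$\mathcal J(\zeta)=\|\mathcal T(\zeta-\zeta^*)\|_Q^2+\big\|\varepsilon^k(\Psi\xi+\zeta^{(k)}+L*\zeta^{(k)})\big\|^2 .$$

**Step 1: the layers.** Consider (15) with data $(t_i,\Delta_i)$. The admissible variations are the $\psi\in H^k(\mathbb R)$ with $\psi_j=0$ for $j>i$ and $\psi_i=0$ on $(-\infty,0]$. The functional is coercive in these variations, so it has a unique minimizer $\theta^i$. With $\vartheta^i=\theta^i-\Delta_i\mathbf 1_{\tau>0}$, we have
$$\int_{\mathbb R}\Big(\psi^TG(t_i)\vartheta^i+(\psi^{(k)})^T(\theta^i)^{(k)}\Big)d\tau=0.\tag{22}$$

The components of $\vartheta^i$ that are not forced to vanish solve $(-1)^k\vartheta^{(2k)}+G_{i'}(t_i)\vartheta=0$, with $i'=i$ for $\tau>0$ and $i'=i-1$ for $\tau<0$. The eigenvalues of $G_{i'}$ lie in a fixed compact subset of $(0,\infty)$. After diagonalization, each scalar equation has simple characteristic roots that stay away from the imaginary axis. Since $\|\vartheta^i\|_{L^2}\le C$, there is $\nu>0$ such that
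$$|(\vartheta^i)^{(j)}(\tau)|\le Ce^{-\nu|\tau|}\qquad(0\le j\le k,\ \tau\ne0).\tag{23}$$

Define
$$f_0(t)=\sum_i\vartheta^i\Big(\frac{t-t_i}\varepsilon\Big),\qquad f_1(t)=\sum_i(\theta^i)^{(k)}\Big(\frac{t-t_i}\varepsilon\Big),\qquad\varrho=\sum_ie^{-\nu(T-t_i)/\varepsilon}.$$
Both $f_0$ and $f_1$ have $L^1$ norm $O(\varepsilon)$.

**Step 2: a trial control.** Extend $\ell$ by zero before $s$. Let $\ell_\varepsilon$ be its convolution with a standard mollifier supported in $(0,\varepsilon)$. Then $\ell_\varepsilon\in\mathcal U_s$, and uniformly in time $\ell_\varepsilon-\ell=O(\varepsilon)$ and $\varepsilon^k\ell_\varepsilon^{(k)}=O(\varepsilon)$.

Let $\alpha_i$ be a fixed smooth function of $t-s$ that vanishes before $t_{i-1}$, with $t_0=s$, and equals one on a neighborhood of $[t_i,\infty)$. Set
$$\tilde\zeta(t)=\ell_\varepsilon(t)+\sum_i\alpha_i(t)\,\theta^i\Big(\frac{t-t_i}\varepsilon\Big).$$
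Then $\tilde\zeta\in\mathcal U_s\cap H^k$. By (23), uniformly in time, $\tilde\zeta-\zeta^*=f_0+O(\varepsilon)$ and $\varepsilon^k\tilde\zeta^{(k)}=f_1+O(\varepsilon)$. Let $\tilde y$ be the corresponding signal $y$. Since $H,L,\Psi$ are bounded, the $L^1$ bounds give
$$\mathcal T(\tilde\zeta-\zeta^*)=B_\star f_0+O(\varepsilon),\qquad\varepsilon^k\tilde y=f_1+O(\varepsilon),\tag{24}$$
again uniformly. Thus $\mathcal J(\tilde\zeta)=\|f_0\|_G^2+\|f_1\|^2+O(\varepsilon^2)$.

Products of different layers are exponentially small, and so are the tails before $s$. Replacing $G(t)$ by $G(t_i)$ in layer $i$ costs $O(\varepsilon^2)$, because $G$ is Lipschitz. The tails after $T$ contribute $O(\varepsilon\varrho^2)$. Therefore
$$\mathcal J(\tilde\zeta)=\varepsilon\sum_i\kappa_i(t_i,\Delta_i)+O(\varepsilon^2+\varepsilon\varrho^2).\tag{25}$$

**Step 3: the lower bound.** For $\phi\in\mathcal U_s\cap H^k$, put $\|\phi\|_\varepsilon=\|\phi\|+\varepsilon^k\|\phi^{(k)}\|$. Lemma 4.2(i) and the invertibility of $I+L*$ give
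$$\mathcal J(\tilde\zeta+\phi)\ge\mathcal J(\tilde\zeta)+2D(\phi)+C^{-1}\|\phi\|_\varepsilon^2,\tag{26}$$
where $2D$ is the first variation at $\tilde\zeta$.

The functions $H*\phi$ and $\varepsilon^kL*\phi^{(k)}$ are bounded pointwise by $C\|\phi\|_\varepsilon$. Using (24), the $L^1$ bounds and the Lipschitz continuity of $G$, we get
$$D(\phi)=\sum_i\int_s^T\Big(\phi^TG(t_i)\vartheta^i+\varepsilon^k(\phi^{(k)})^T(\theta^i)^{(k)}\Big)dt+O(\varepsilon)\|\phi\|_\varepsilon,$$
where the layers are evaluated at $(t-t_i)/\varepsilon$.

Extend $\phi$ by zero before $s$, and then beyond $T$ by the usual higher-order reflection. This extension acts componentwise and is bounded separately for $\|\phi\|$ and $\|\phi^{(k)}\|$. Each $\phi_j$ still vanishes before $t_j$. By (23) and the Cauchy–Schwarz inequality, extending the integrals to $\mathbb R$ costs $O(\sqrt\varepsilon\varrho)\|\phi\|_\varepsilon$.

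In the $i$-th integral, the first $i$ components of $\phi(t_i+\varepsilon\,\cdot)$ form an admissible variation, so they contribute zero by (22). The other components vanish before $t_{i+1}$, and after that time the layer is exponentially small. Hence
$$|D(\phi)|\le C(\varepsilon+\sqrt\varepsilon\varrho)\|\phi\|_\varepsilon .$$
By (26), $\min\mathcal J\ge\mathcal J(\tilde\zeta)-C(\varepsilon^2+\varepsilon\varrho^2)$. So the expansion (25) also holds for $j_\rho-j_0$.

**Step 4: conclusion.** We have $\int_0^T\varrho^2ds=O(\varepsilon)$. Homogeneity in $\xi$ and Lemma 3.3 now give (16) and (17).

For positivity, note that $\kappa_1(t,\Delta)>0$ whenever $\Delta\ne0$. Since $\zeta^*$ vanishes before $t_1$, equation (19) gives
$$p(t_1)=B_\star^TQ(t_1)\Phi(h_1)\xi+O(T-t_1),\qquad(\Delta_1)_1=-p_1(t_1)/G_1(t_1).$$
Under the stated condition, some $\Delta_1(s,\sigma_l(s))$ is thus nonzero for all $s$ slightly below $T-h_1$. Hence $c>0$. ∎

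### 8.9 Proof of Proposition 5.4

(i) Let $B'$ consist of the first $q$ columns of $B$. Write $B=B'(I,E)$ and $(I,E)L=(L',L'')$, and split $z=(z',z'')$ accordingly. Define the bounded causal operator
$$\mathcal S=(I+L'*)^{-1}(E+L''*).$$
Then $\Gamma*z=\Gamma'*(z'+\mathcal Sz'')$, where $\Gamma'=e^{A\cdot}B'+(e^{A\cdot}B')*L'$ consists of the first $q$ columns of $\Gamma$.

The signal $\mathcal Sz''$ vanishes before $t_{q+1}$. So $z'+\mathcal Sz''$ is admissible for the first $q$ channels, and Lemma 4.2 applies with $B',L'$ in place of $B,L$. In the variables $\zeta=\mathcal I^k(z'+\mathcal Sz'')$ and $z''$, the state cost depends only on $\zeta$, and
$$y=\Psi\xi+(I+L*)(\zeta^{(k)}-\mathcal Sz'',\,z'').$$

Repeat Appendix 8.8 with the trial point $(\tilde\zeta,0)$. Estimate (25) is unchanged. For a variation $(\phi,\psi)$, inequality (26) holds with the norm $\|\phi\|_\varepsilon+\varepsilon^k\|\psi\|$. The first variation gains the term
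$$\big\langle\varepsilon^k\tilde y,\ \varepsilon^k(I+L*)(-\mathcal S\psi,\psi)\big\rangle .$$
Its second factor vanishes before $t_{q+1}$, and its first factor is $O(\varepsilon)$ after that time. The term is therefore $O(\varepsilon)\,\varepsilon^k\|\psi\|$, and the rest of the proof applies unchanged. So does the proof of Corollary 5.3.

(ii) Use the coupling of (18), with $\omega$ smooth and positive on $(0,1]$. Then $y_1=z_1$ and
$$X=\xi+\Gamma_1*z_1+\mathcal Iz_2,\qquad\Gamma_1=\mathcal Ig_{21}>0\ \text{ on }(0,T].$$

By Titchmarsh's theorem [16], causal convolution on a bounded interval is injective when $0$ belongs to the support of the kernel. Its adjoint is the same operator up to time reversal, so its range is dense. Hence $j_0(s,1)=\min(h_1,T-s)$.

Let $s<T-h_2$ and $0<\tau<h_2-h_1$, and put $a(\tau)=\int_0^\tau\Gamma_1^2$. On $(t_1,t_1+\tau)$ we have $|X-1|^2\le a(\tau)\|y\|^2$. So either $|X|\ge1/2$ on this whole interval, or $\|y\|^2\ge1/(4a(\tau))$. Consequently,
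$$J_\rho^*-J_0^*\ge\frac{T-h_2}4\min\Big(\tau,\frac\rho{a(\tau)}\Big).$$

Choose a continuous, strictly increasing function $\tau(\rho)$, tending to zero with $\rho$, such that $\tau(\rho)\ge4\varphi(\rho)/(T-h_2)$ for small $\rho$. Then choose $\omega$ so flat at $0$ that $a(\tau(\rho))\le\rho$ for small $\rho$. The last inequality gives $J_\rho^*-J_0^*\ge\varphi(\rho)$ for all small $\rho$. ∎
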